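\documentclass[12pt]{article}

\usepackage[leqno]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Minimax rates for the density contours of star-shaped
distributions under standardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The density of a star-shaped distribution is constant on the dilates of one
hypersurface, called its shape. Kamiya [arXiv:1701.05994] estimated the shape
from the directions of the observations alone, and proved strong consistency in
the Hausdorff distance for every continuous shape and every generator.
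We ask how far this result can be made uniform over shapes that lie in a fixed
annulus about a known center and satisfy, on both sides and with a sufficiently
small constant, the standardness condition of set estimation.
No estimator based on the directions is uniformly consistent, nor is any
estimator if the generator is unknown.
For every known generator, however, the lengths of the observations make the
rate $(\log\log n/\log n)^2$ attainable, and this rate is optimal for the
log-normal generator. For the normal, exponential power and $t$ generators, the
minimax rate is $(\log n)^{-2}$ in every dimension $p\ge2$.
For the generator $(1-r^2)_+^\alpha$, $\alpha\ge0$, it is
$(\log n/n)^{1/(p+2\alpha)}$ for the shape but $(\log n/n)^{1/(p+\alpha)}$ for
the set that the shape encloses. We also find the rates for these generators
under a weaker condition that allows cusps.
\end{abstract}

\section{Introduction}
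\label{sec:introduction}

A star-shaped distribution on $\bbR^p$ has a density $h(r(x))$, where $r$ is
positive, continuous and homogeneous of degree one (Kamiya, Takemura and Kuriki
\cite{KTK08}; see also \cite{FOS95}). The function $h$, which we call the
generator, governs the tails. The shape $Z=\{x:r(x)=1\}$ replaces the ellipsoid
of an elliptically contoured distribution, and it bounds a star-shaped set
$\calZ$.

Kamiya \cite{K17} observed that $Z$ is determined by the density of the direction
$x/\|x\|$. From a kernel estimator of this density he obtained estimators of
$Z$ and $\calZ$ that are strongly consistent in the Hausdorff distance. His
method discards the lengths $\|x\|$, needs no knowledge of $h$, and treats $Z$
and $\calZ$ alike. His theorem concerns one fixed shape and gives no rate.

A uniform rate requires a condition that excludes spikes and cracks too thin to
be sampled. In set estimation the customary condition is standardness
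(Cuevas and Fraiman \cite{CF97}, Cuevas and Rodr\'iguez-Casal \cite{CR04}).
We impose it on both sides: in every ball of radius $t\le1$ centered on $Z$,
the set $\calZ$ and its complement each have volume at least
$\kappa t^{p+\gamma}$. The usual case is $\gamma=0$, and $\gamma>0$ allows cusps.

In the present paper, we determine what can be achieved under this condition,
assuming that the center is known, that $Z$ lies in a fixed annulus and, for the
lower bounds, that $\kappa$ is sufficiently small. Uniform consistency turns out
to be impossible without the lengths, and impossible without knowledge of $h$.
When both are available, it is always possible. With
$\ell_n:=1+\gamma\log\log n$, the minimax expected Hausdorff errors have the
following orders.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
known generator & shape $Z$ & set $\calZ$\\ \hline
arbitrary & \multicolumn{2}{c}{at most $(\ell_n\log\log n/\log n)^2$}\\
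log-normal & \multicolumn{2}{c}{$(\ell_n\log\log n/\log n)^2$}\\
exponential power or $t$ & \multicolumn{2}{c}{$(\ell_n/\log n)^2$}\\ \hline
$(1-r^2)_+^\alpha$, $\alpha\ge0$ & $(\log n/n)^{1/(p+2\alpha+2\gamma)}$
 & $(\log n/n)^{1/(p+\alpha+\gamma)}$
\end{tabular}
\end{center}
In particular, $Z$ can be polynomially harder to estimate than $\calZ$.

The reason for these results is that a standard shape may oscillate arbitrarily
fast. In a narrow cone, the directions reveal only an average of the oscillation,
whereas the Hausdorff distance depends on its top and bottom. The lengths follow
a scale mixture, and the top and bottom are the endpoints of the mixing
distribution. The distinction between volumes and balls is essential here: if
both sides of $Z$ must contain a ball of radius $\kappa t$, then the estimator of
\cite{K17} attains the rate $(\log n/n)^{1/(p+1)}$ for every generator.

Earlier results restrict such oscillation. Liebscher and Richter \cite{LR16}
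model the shape parametrically, and Xu and Samworth \cite{XS21} assume
convexity. Hausdorff rates for a density level set were obtained by Tsybakov
\cite{T97} under smoothness of the radial function, and by Singh, Scott and
Nowak \cite{SSN09} under an inner ball condition. The upper bound for $\calZ$ in
the last row of the table comes from the known covering argument for standard
supports \cite{CR04,CGLM15}, and the rate $(\log n/n)^{1/p}$ for
$\alpha=\gamma=0$ is familiar from that literature. Logarithmic rates are known
for supports observed with additive noise \cite{GT04,GPVW12,BKY21,CGL23}; our
observations contain no noise. We borrow two ideas. The use of a rough function
to imitate a mixture appears in Wang, Brown, Cai and Levine \cite{WBCL08}. The
pairing of polynomial estimators with moment-matching measures goes back to
Lepski, Nemirovski and Spokoiny \cite{LNS99}, and Wu and Yang \cite{WY19} carried
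it out with Chebyshev polynomials.

Section \ref{sec:model} defines the class of shapes. Section \ref{sec:without}
treats estimation without the generator. Section \ref{sec:with} gives an
estimator and a lower bound for a known generator, and Section
\ref{sec:examples} shows that they yield the rates in the table.
Section \ref{sec:remarks} contains some remarks.

\section{Star-shaped distribution and the standardness of its shape}
\label{sec:model}

In this section, we fix the model and express standardness as a condition on
the sphere.

Let $p\ge2$. Write $\sigma$ or $du$ for the surface measure of $\bbS^{p-1}$,
$\omega$ for its total mass, and $D(u,t)$ for the closed cap with center $u$ and
geodesic radius $t$. Let $x_1,\ldots,x_n$ be an i.i.d.\ sample from
$h(r(x))dx$. As in \cite{K17}, we normalize $r$ so that $f(u):=r(u)^{-p}$ is a
probability density on $\bbS^{p-1}$. A generator is then any measurable
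$h:\bbR_{>0}\to\bbR_{\ge0}$ with $\int_0^\infty h(t)t^{p-1}dt=1$, and
\[
Z=\{f(u)^{1/p}u:u\in\bbS^{p-1}\},\qquad \calZ=\bigcup_{0\le c\le1}cZ .
\]

Put $u=x/\|x\|$ and $v=\|x\|^p$. Since $dx=p^{-1}du\,dv$, we have
\begin{equation}
\label{eq:model}
(u,v)\sim k(v/f(u))\,du\,dv,\qquad k(v):=h(v^{1/p})/p,
\end{equation}
where $k$ is a probability density on $\bbR_{>0}$. We denote this law by $P_f$.
Equivalently, $u$ has density $f$ and
\[
y:=\log v=\theta(u)+\xi,\qquad \theta:=\log f,
\]
where $\xi$ is independent of $u$ and has density $e^\xi k(e^\xi)$. The
characteristic function of $\xi$ is
$\varphi(s)=\int_0^\infty h(t)t^{p-1+ips}dt$.

Fix $0<a<1/\omega<b$, $\kappa>0$ and $\gamma\ge0$. Let $\calF$ be the class of
continuous probability densities $f$ with $a\le f\le b$ such that
\begin{equation}
\label{eq:standard}
\min\{|B(z,t)\cap\calZ|,\ |B(z,t)\setminus\calZ|\}\ge\kappa t^{p+\gamma},
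\qquad z\in Z,\ 0<t\le1 .
\end{equation}
Here $B(z,t)$ is the closed Euclidean ball and $|\cdot|$ is volume. For
suitable constants, the triangle and the $l_{1/2}$-sphere of \cite{K17} satisfy
\eqref{eq:standard} with $\gamma=0$ and $\gamma=1$, respectively. With
$\delta_H$ denoting the Hausdorff distance, the minimax risks for a known
generator are
\[
R_n(h):=\inf_{\hat Z_n}\sup_{f\in\calF}\E\,\delta_H(\hat Z_n,Z),\qquad
\calR_n(h):=\inf_{\hat\calZ_n}\sup_{f\in\calF}\E\,\delta_H(\hat\calZ_n,\calZ).
\]
Taking $\hat\calZ_n=\bigcup_{0\le c\le1}c\hat Z_n$ shows that
$\calR_n(h)\le R_n(h)$. Positive constants $c,C$ may change from line to line.
They, and the constants implied by $O$ and $\asymp$, depend at most on
$p,a,b,\kappa,\gamma$ and $h$.

Define
$E_\pm(u,t):=\{u'\in D(u,t):\pm(\theta(u')-\theta(u))\ge-t\}$, and consider the
condition
\begin{equation}
\label{eq:caps}
\sigma(E_\pm(u,t))\ge\kappa' t^{p-1+\gamma}
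\quad\text{for both signs, all $u$ and } 0<t\le1 .
\end{equation}
For $a\le f\le b$, we claim that \eqref{eq:standard} implies \eqref{eq:caps}
with $\kappa'=c\kappa$, and that \eqref{eq:caps} implies \eqref{eq:standard}
with $\kappa=c\kappa'$, where $c$ depends only on $p,a,b,\gamma$.

Indeed, the map $(u,y)\mapsto e^{y/p}u$ is bi-Lipschitz on
$\bbS^{p-1}\times[\log a-2,\log b+2]$. For $z=f(u)^{1/p}u$ and $t\le2$, the
image $\Omega_t$ of $D(u,t)\times[\theta(u)-t,\theta(u)+t]$ lies between
$B(z,ct)$ and $B(z,Ct)$. Every point of $\Omega_t\cap\calZ$ has its direction in
$E_+(u,t)$, and the image of $E_+(u,t)\times(\theta(u)-2t,\theta(u)-t)$ lies in
$\Omega_{2t}\cap\calZ$. Hence
\[
c\,|\Omega_t\cap\calZ|\le t\,\sigma(E_+(u,t))\le C\,|\Omega_{2t}\cap\calZ|,
\qquad 0<t\le1 .
\]
The same inequalities hold for $E_-(u,t)$ and the complement of $\calZ$, and the
claim follows.

\section{Estimation of the shape without the generator}
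\label{sec:without}

In this section, we first see that the directions suffice under a ball
condition (Section \ref{sec:balls}). We then construct oscillating shapes
(Section \ref{sec:ripples}) and use them to show that the directions do not
suffice under standardness (Section \ref{sec:impossible}).

\subsection{The kernel estimator under a ball condition}
\label{sec:balls}

Let $\hat f_n$ be the kernel estimator of \cite{K17} with kernel
$L(s)=(1-s)_+$, that is, the probability density proportional to
$\sum_iL((1-u^Tu_i)/\eta^2)$. Take $\eta=(\log n/n)^{1/(p+1)}$ with $n$ large.
Let $\hat Z_n$ and $\bar Z$ be the shapes belonging to $\hat f_n$ and
$\bar f:=\E\hat f_n$, and suppose $a\le f\le b$.

The estimator $\hat f_n(u)$ is an average of i.i.d.\ terms whose size and
variance are at most $C\eta^{1-p}$, and whose Lipschitz constant in $u$ is at
most a power of $n$. Bernstein's inequality on a grid of polynomial size gives
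$\E\sup_u|\hat f_n-\bar f|\le C\eta$. Since
$|\hat f_n^{1/p}-\bar f^{1/p}|\le a^{1/p-1}|\hat f_n-\bar f|$, we get
$\E\,\delta_H(\hat Z_n,\bar Z)\le C\eta$.

Next, $\bar f(u)$ is a weighted mean of $f$ over $D(u,2\eta)$, and so is a value
of $f$ on that cap. Thus every point of $\bar Z$ is within $C\eta$ of $Z$.
Conversely, let $z\in Z$ and $t=2\eta(b^{1/p}+1)/\kappa$. Suppose $B(z,t)$
contains a ball $B(x_+,\kappa t)$ inside $\calZ$ and a ball $B(x_-,\kappa t)$
outside $\calZ$. Then $f\ge\|x_+\|^p$ on the cap of radius $2\eta$ about the
direction of $x_+$, so $x_+$ lies on or inside $\bar Z$. Likewise $x_-$ lies
outside $\bar Z$. The segment from $x_+$ to $x_-$ therefore meets $\bar Z$
within distance $t$ of $z$. We have shown the following.

\begin{proposition}
Suppose $f$ is continuous, $a\le f\le b$, and for all $z\in Z$ and $0<t\le1$
each of $B(z,t)\cap\calZ$ and $B(z,t)\setminus\calZ$ contains a ball of radius
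$\kappa t$. Then the above estimator satisfies
$\E\,\delta_H(\hat Z_n,Z)=O((\log n/n)^{1/(p+1)})$, uniformly in such $f$ and
in $h$.
\end{proposition}

\subsection{Rippled shapes}
\label{sec:ripples}

In this subsection, we build the shapes used in all our lower bounds.

Fix $w_0\in(0,1]$ with $a\le1/\{(1+w_0)\omega\}$ and $(1+w_0)/\omega\le b$. If a
function $F$ on $\bbS^{p-1}$ has values in $[1,1+w_0]$, then $F/\int F\,du$ has
values in $[a,b]$.

Let $\nu$ be a finitely supported probability measure on $[1,1+w_0]$. Let $s_*$
be the smallest or the largest point of its support, and assume
$\nu(\{s_*\})\ge1/3$. Let $\Phi$ be the even step function of period one that
is monotone on $[0,1/2]$, equals $s_*$ near $0$, and takes each value $s$ on a
fraction $\nu(\{s\})$ of a period. Define the continuous function $\Phi_N$ by
replacing each jump with a linear piece on an interval of length $1/N$ centered
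at the jump. We consider only integers $N$ so large that $\Phi_N$ takes each
value $s$ on a fraction at least $\nu(\{s\})/2$ of a period. The
\emph{ripple of $\nu$} on a cap $D(e,\rho)$, $0<\rho\le\pi$, is
\[
F_N(u):=\Phi_N(N\,\dist(u,e)/\rho),
\]
where the distance is geodesic. It equals $s_*$ on the boundary of the cap.

We first verify that the level sets of a ripple are thick. Fix
$u\in D(e,\rho)$ and a sign. Let $A$ be the set of $\vartheta\in[0,\rho]$ with
$\pm\{\Phi_N(N\vartheta/\rho)-F_N(u)\}\ge0$, and let $l\rho$ be its length. We
claim that, with $c$ depending only on $p$,
\begin{equation}
\label{eq:thick}
\sigma\{u'\in D(u,t)\cap D(e,\rho):\pm(F_N(u')-F_N(u))\ge0\}\ge c\,l\,t^{p-1},
\qquad 0<t\le\rho .
\end{equation}

Put $\vartheta_0=\dist(u,e)\in A$ and
$J=[\vartheta_0-t/2,\vartheta_0+t/2]\cap[0,\rho]$. In polar coordinates about
$e$, the left side of \eqref{eq:thick} is at least
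$c\int_{A\cap J}\min(t,\sin\vartheta)^{p-2}d\vartheta$. So it is enough to find
a subset of $A\cap J$ of length at least $clt$ at distance at least $ct$ from
$0$ and $\rho$. Write $\Delta=\rho/N$. The set $A$ is the part in $[0,\rho]$ of
a union of intervals of length $l\Delta$. Their centers are either the integer
multiples of $\Delta$, in which case $l\ge1/6$, or the odd multiples of
$\Delta/2$. Let $A_0$ be the component of $A$ containing $\vartheta_0$.
\begin{itemize}
\item If $t\ge8\Delta$, the middle half of $J$ has length at least
$t/4\ge2\Delta$. Take its intersection with $A$.
\item If $t<8\Delta$ and $l\ge1/6$, the interval $A_0\cap J$ has length at least
$\min(t/2,\Delta/12)\ge t/96$. Take its middle half.
\item If $t<8\Delta$ and $l<1/6$, then $A_0$ is at distance at least $\Delta/3$
from $0$ and $\rho$. Take $A_0\cap J$, whose length is at least
$\min(t/2,l\Delta)\ge lt/8$.
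\end{itemize}
This proves \eqref{eq:thick}.

Next we show that a sample cannot tell a ripple from a mixture. Take finitely
many disjoint caps of radius $\rho$, and attach to each a measure $\nu$ as above,
with a common $s_*$. Let $F_N$ be the corresponding ripple on each cap and
$s_*$ elsewhere, and put $f_N=F_N/\int F_N\,du$. Write $\nu_u$ for the measure
attached to the cap containing $u$; off the caps, let $\nu_u$ be the point mass
$\delta_{s_*}$. Define
\[
I:=\iint s\,\nu_u(ds)\,du,\qquad k_\nu(v):=\int k(v/s)\,\nu(ds),
\]
and let $Q$ be the probability measure with density $k_{\nu_u}(Iv)$ at $(u,v)$.
We claim that, for each fixed $n$,
\begin{equation}
\label{eq:average}
\frac1{N_0}\sum_{N=N_0+1}^{2N_0}P_{f_N}^{\,n}\longrightarrow Q^n
\quad\text{in total variation as } N_0\to\infty .
\end{equation}

Define $G_N$ like $F_N$, with the step functions $\Phi$ in place of $\Phi_N$.
The two functions differ on a set whose measure tends to zero. Averaging the
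periodic functions in polar coordinates gives $\int G_N\,du\to I$, and hence
$\int F_N\,du\to I$. As $s\mapsto k(\cdot/s)$ is continuous into $L^1$, the
$L^1$ distance between $k(v/f_N(u))$ and $k(Iv/G_N(u))$ tends to zero. The
density of the left side of \eqref{eq:average} is therefore within $o(1)$ in
$L^1$ of
\begin{equation}
\label{eq:weyl}
\frac1{N_0}\sum_{N=N_0+1}^{2N_0}\ \prod_{i=1}^nk(Iv_i/G_N(u_i)).
\end{equation}
For each $u_i$ lying in a cap, let $d_i\rho$ be its distance from the center of
that cap. For almost all $(u_1,\ldots,u_n)$, the numbers $d_i$ and $1$ are
linearly independent over the rationals. By Weyl's theorem the vectors
$(Nd_i)_i$, $N\ge1$, are then equidistributed modulo one. The product in
\eqref{eq:weyl} is a step function of this vector, so \eqref{eq:weyl} converges
almost everywhere to $\prod_ik_{\nu_{u_i}}(Iv_i)$. Its integral tends to one,
and Scheff\'e's lemma gives \eqref{eq:average}.

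\subsection{Impossibility of uniform consistency}
\label{sec:impossible}

Take a single cap with $\rho=\pi$, which is the whole sphere, and
$\nu=(\delta_1+\delta_{1+w_0})/2$. For $p=2$ the set $\calZ$ is a gear wheel
with $2N$ teeth. In \eqref{eq:thick} we always have $l\ge1/4$, so $f_N$
satisfies \eqref{eq:caps} with a constant independent of $N$. Thus, if $\kappa$
is small, $\calF$ contains the constant density $f_\circ=1/\omega$ and all
$f_N$ with $N$ large.

Here $I=\omega\bar s$ with $\bar s=1+w_0/2$, and $Q$ has density
$k_\nu(\bar s\,v/f_\circ)$. By \eqref{eq:model}, this is the star-shaped
distribution with $f=f_\circ$ and generator
\begin{equation}
\label{eq:htilde}
\tilde h(t):=\tfrac12h\bigl(\bar s^{1/p}t\bigr)
+\tfrac12h\bigl(\{\bar s/(1+w_0)\}^{1/p}t\bigr).
\end{equation}
The largest norm of a point of $Z$, or of $\calZ$, is $\omega^{-1/p}$ for
$f_\circ$. For $f_N$ it tends to $\omega^{-1/p}+d_0$, where
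$d_0:=\{(1+w_0)/I\}^{1/p}-\omega^{-1/p}>0$. An estimate with Hausdorff error
below $d_0/3$ thus decides between $(f_\circ,\tilde h)$ and the pairs $(f_N,h)$,
$N_0<N\le2N_0$, when $N_0$ is large. By \eqref{eq:average}, with $N$ drawn
uniformly, the two error probabilities of this decision add up to at least
$1-o(1)$ as $N_0\to\infty$. Hence the maximum risk is at least $d_0/6$. Finally,
the directions have the same law under $(f_\circ,\tilde h)$ as under
$(f_\circ,h)$. We arrive at the following theorem.

\begin{theorem}
\label{th:impossible}
There are $\kappa_0=\kappa_0(p,a,b,\gamma)>0$ and $c=c(p,a,b)>0$ such that the
following hold for $\kappa\le\kappa_0$, every generator $h$ and every $n$.
\begin{enumerate}
\item[(i)] Every estimator depending only on $u_1,\ldots,u_n$ (and on $h$)
satisfies $\sup_{f\in\calF}\E\,\delta_H(\hat Z_n,Z)\ge c$.
\item[(ii)] Every estimator depending on $x_1,\ldots,x_n$ satisfies
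$\sup\E\,\delta_H(\hat Z_n,Z)\ge c$, where the supremum is over $f\in\calF$ and
over the two generators $h$ and $\tilde h$ of \eqref{eq:htilde}.
\end{enumerate}
Both statements also hold for $\calZ$ in place of $Z$.
\end{theorem}

\section{Estimation of the shape with a known generator}
\label{sec:with}

In this section, we construct an estimator that uses the lengths
(Section \ref{sec:estimator}), and reduce lower bounds to a one-dimensional
problem (Section \ref{sec:lower}).

\subsection{Proposed estimator}
\label{sec:estimator}

At each point of a grid, we test whether $\calZ$ and its complement are both
present nearby.

Let $H:=1+\log(b/a)$ and $0<\eps\le1/3$, and let $K$ be a large constant to be
fixed below. Suppose we have a function $\psi$ with
\begin{equation}
\label{eq:psi}
|\psi|\le1\text{ on }[-H,0],\qquad \psi\ge0\text{ on }[0,H],\qquad
\psi\ge K\eps^{-\gamma}\text{ on }[\eps,H],
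\end{equation}
and real functions $\Psi_\pm$ and a number $V$ such that, for all $s\in\bbR$,
\begin{equation}
\label{eq:Psi}
\E\,\Psi_\pm(s+\xi)=\psi(\pm s),\qquad |\Psi_\pm(s)|\le V,\qquad
\E\,\Psi_\pm(s+\xi)^2\le V .
\end{equation}
Choose a grid of at most $C\eps^{-p}$ points $(u,t)$ in
$\bbS^{p-1}\times[\log a,\log b]$ that approximates every point of this set
within $\eps$ in both coordinates. With
$\sigma_\eps:=\sigma(D(u,2\eps))\asymp\eps^{p-1}$, put
\[
W_\pm(u,t):=\frac1{n\sigma_\eps}\sum_{i=1}^n
1(u_i\in D(u,2\eps))\,\Psi_\pm(y_i-t\pm3\eps).
\]
Our estimator is
\[
\tilde Z_n:=\{e^{t/p}u:\ (u,t)\text{ in the grid},\ W_+(u,t)>2b,\ W_-(u,t)>2b\},
\]
replaced by the image of one grid point if this set is empty.

By \eqref{eq:Psi},
\[
\E W_\pm(u,t)=\frac1{\sigma_\eps}\int_{D(u,2\eps)}
\psi\bigl(\pm(\theta(u')-t)+3\eps\bigr)f(u')\,du',
\]
and the argument of $\psi$ lies in $[-H,H]$. Each $W_\pm$ is an average of
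i.i.d.\ terms of size at most $V/\sigma_\eps$ and variance at most
$bV/\sigma_\eps$. By Bernstein's inequality, outside an event of probability
at most $C\eps^{-p}\exp(-cn\eps^{p-1}/V)$ we have $|W_\pm-\E W_\pm|<b$ on the
whole grid. Assume that this is so and that $f\in\calF$.

Given $u_0\in\bbS^{p-1}$, let $(u,t)$ be a grid point within $\eps$ of
$(u_0,\theta(u_0))$. On $E_\pm(u_0,\eps)\subset D(u,2\eps)$ the argument of
$\psi$ is at least $\eps$. So \eqref{eq:caps} and \eqref{eq:psi} give
\[
\E W_\pm(u,t)\ge aK\kappa'\eps^{p-1}/\sigma_\eps-b\ge3b,
\]
once $K$ is fixed large enough. Hence $e^{t/p}u\in\tilde Z_n$.

Conversely, if $e^{t/p}u\in\tilde Z_n$, then $\E W_\pm(u,t)>b$ for both signs.
By \eqref{eq:psi}, the maximum of $\theta$ on $D(u,2\eps)$ exceeds $t-3\eps$ and
its minimum is below $t+3\eps$. By continuity, $|\theta(u')-t|\le3\eps$ for some
$u'$ in this cap. Thus $\delta_H(\tilde Z_n,Z)\le C\eps$. As the loss is
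bounded, we obtain
\begin{equation}
\label{eq:upper}
R_n(h)\le C\eps+C\eps^{-p}\exp(-cn\eps^{p-1}/V).
\end{equation}

It remains to find $\psi$. The Chebyshev polynomial $T_m$ satisfies
$|T_m|\le1$ on $[-1,1]$ and
$T_m(1+2\beta)=\cosh(2m\operatorname{arsinh}\sqrt\beta)$ for $\beta\ge0$. Hence
\begin{equation}
\label{eq:cheb}
\tfrac12e^{m\sqrt\beta}\le T_m(1+2\beta)\le e^{2m\sqrt\beta},
\qquad 0\le\beta\le1 .
\end{equation}
For large $m$ and $0<\tau\le1/H$, let
\[
\psi(s):=T_m\Bigl(1+2\,\frac{\sin\tau s}{\sin\tau H}\Bigr),\qquad
\eps:=\Bigl(C_1\frac{1+\gamma\log m}{m}\Bigr)^2 .
\]
The first two conditions in \eqref{eq:psi} are clear. On $[\eps,H]$ we have
$\sin\tau s/\sin\tau H\ge\eps/H$. Therefore, for a large constant $C_1\ge1$,
\[
\psi(s)\ge\tfrac12\exp\{C_1(1+\gamma\log m)/\sqrt H\}
\ge Km^{2\gamma}\ge K\eps^{-\gamma},
\]
which is the third condition.

Write $\psi(s)=\sum_{|j|\le m}c_je^{ij\tau s}$. The recursion
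$T_{m+1}(\zeta)=2\zeta T_m(\zeta)-T_{m-1}(\zeta)$ gives
$\sum_j|c_j|\le(C/\tau)^m$. If $\varphi$ has no zero in $[-m\tau,m\tau]$, the
real functions $\Psi_\pm(y):=\sum_jc_je^{\pm ij\tau y}/\varphi(\pm j\tau)$
satisfy \eqref{eq:Psi} with
\begin{equation}
\label{eq:V}
V=(C/\tau)^{2m}\big/\min_{|s|\le m\tau}|\varphi(s)|^2 .
\end{equation}
For any generator there is $\tau_0>0$ with $|\varphi|\ge1/2$ on
$[-\tau_0,\tau_0]$. Take $\tau=\tau_0/m$ and
$m=\lfloor\log n/(4\log\log n)\rfloor$. Then $V\le(Cm)^{2m}\le\sqrt n$ for large
$n$, and the second term in \eqref{eq:upper} is negligible. Recalling that
$\ell_n=1+\gamma\log\log n$, we have proved:

\begin{theorem}
\label{th:universal}
For every known generator $h$, every $\kappa>0$ and every $\gamma\ge0$,
\[
\calR_n(h)\le R_n(h)=O\bigl((\ell_n\log\log n/\log n)^2\bigr).
\]
\end{theorem}

\subsection{Lower bound}
\label{sec:lower}

In this subsection, we hide one shallow ripple among many slightly deeper ones.

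Call a pair $(\nu_0,\nu_1)$ of finitely supported probability measures on
$[1,1+w_0]$ \emph{$\eps$-admissible} if the two measures have the same mean and
there is a strictly monotone triple $s_*,s_1,s_0$ with $|s_0-s_1|=\eps$ such
that, for $j=0,1$, the measure $\nu_j$ is supported on the closed interval
between $s_*$ and $s_j$, and
\[
\nu_j(\{s_*\})\ge\tfrac13,\qquad \nu_j(\{s_1\})\ge\tfrac13,\qquad
\nu_0(\{s_0\})\ge\eps^\gamma/9 .
\]
Call the pair \emph{outward} if $s_*<s_1<s_0$. Put
\[
\chi^2:=\int_0^\infty\frac{\{k_{\nu_1}(v)-k_{\nu_0}(v)\}^2}{k_{\nu_0}(v)}\,dv ,
\]
with $0/0=0$.

Let $\eps$ be small, and let $e_1,\ldots,e_M$ be a maximal $5\eps$-separated
subset of $\bbS^{p-1}$, so that $M\asymp\eps^{1-p}$. For $0\le j\le M$, apply
the construction of Section \ref{sec:ripples} to the caps $D_i:=D(e_i,\eps)$,
attaching $\nu_1$ to $D_i$ if $i=j$ and $\nu_0$ otherwise. Denote the resulting
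objects by $F_{j,N}$, $f_{j,N}$ and $Q_j$. Because the means agree, the constant
$I\ge\omega$ does not depend on $j$.

We begin by checking \eqref{eq:caps} for $f_{j,N}$. Let $t\le\eps$. If $u$ lies
in one of the caps, then \eqref{eq:thick} applies with
$l\ge\eps^\gamma/18\ge t^\gamma/18$. If not, $D(u,t)$ meets at most one $D_i$,
and so contains a cap of radius $t/2$ on which $F_{j,N}=s_*=F_{j,N}(u)$. The
range $\eps\le t\le20\eps$ follows because $E_\pm(u,t)$ increases with $t$. If
$t\ge20\eps$, then $D(u,t)$ contains at least $c(t/\eps)^{p-1}$ of the caps
$D_i$, by maximality. By \eqref{eq:thick} with $l\ge1/6$, each $D_i$ has a part
of measure at least $c\eps^{p-1}$ where $F_{j,N}=s_*$, and another where
$F_{j,N}$ lies between $s_1$ and $s_0$. Since $|\log s_0-\log s_1|\le\eps\le t$,
one of these parts lies in $E_+(u,t)$ and the other in $E_-(u,t)$. Thus
\eqref{eq:caps} holds with $\kappa'$ depending only on $p$ and $\gamma$, and
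$f_{j,N}\in\calF$ if $\kappa$ is small.

Next we show that an accurate estimate identifies $j\in\{1,\ldots,M\}$. Put
$z_i:=(s_0/I)^{1/p}e_i$, and let $Z$ be the shape of $f_{j,N}$. For $i\ne j$,
the distance from $z_i$ to $Z$ tends to zero as $N\to\infty$. On $D_j$ we have
$|F_{j,N}-s_0|\ge\eps$, while directions outside $D_j$ make an angle at least
$\eps$ with $e_j$. So the distance from $z_j$ to $Z$ is at least $3c_1\eps$ for
large $N$, with a constant $c_1>0$. Hence, if
$\delta_H(\hat Z_n,Z)<c_1\eps$, then $z_j$ is the point among $z_1,\ldots,z_M$
farthest from $\hat Z_n$. For an outward pair we have $F_{j,N}\le s_0-\eps$ on
$D_j$, and the same statements hold for $\calZ$.

Finally, the Kullback--Leibler divergence is bounded by the chi-square
divergence, so
\[
\mathrm{KL}(Q_j,Q_0)\le\sigma(D_j)\,\chi^2/I\le C\eps^{p-1}\chi^2 .
\]
By Fano's inequality, every rule for choosing among $Q_1^n,\ldots,Q_M^n$ has
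average error probability at least $1-(Cn\eps^{p-1}\chi^2+\log2)/\log M$. By
\eqref{eq:average}, the same bound holds up to $o(1)$ for the mixtures of
$P_{f_{j,N}}^{\,n}$ over $N_0<N\le2N_0$. Letting $N_0\to\infty$ with $n$ fixed,
we obtain:

\begin{theorem}
\label{th:lower}
There are positive constants $\kappa_0,\eps_0,c_0,c$, depending only on
$p,a,b,\gamma$, with the following property. Let $\kappa\le\kappa_0$ and
$\eps\le\eps_0$. If an $\eps$-admissible pair satisfies
\[
n\eps^{p-1}\chi^2\le c_0\log(1/\eps),
\]
then $R_n(h)\ge c\eps$. If the pair is outward, then also $\calR_n(h)\ge c\eps$.
\end{theorem}

\section{Minimax rates for particular generators}
\label{sec:examples}

In this section, we obtain matching bounds for some analytic generators
(Section \ref{sec:analytic}) and for some with bounded support
(Section \ref{sec:bounded}).

Both cases use the following classical construction. Let $m\ge1$ and
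$0<\beta\le1$, and put $\zeta_j=\{1+\cos(j\pi/m)\}/2$, $0\le j\le m$. Lagrange
interpolation gives numbers $g_j$ of sign $(-1)^j$ such that
$P(1+\beta)=\sum_jg_jP(\zeta_j)$ for all polynomials $P$ of degree at most $m$.
The choices $P=1$ and $P(\zeta)=T_m(2\zeta-1)$ give $\sum_jg_j=1$ and
$\sum_j|g_j|=T_m(1+2\beta)$. Let $\mu_0$ and $\mu_1$ be the probability measures
proportional to
\[
\delta_{1+\beta}+\sum_{j\text{ odd}}|g_j|\delta_{\zeta_j}
\qquad\text{and}\qquad
\sum_{j\text{ even}}g_j\delta_{\zeta_j},
\]
respectively. They have the same moments up to order $m$. They are supported on
$[0,1]$, except for one atom of $\mu_0$, whose mass by \eqref{eq:cheb} is
\begin{equation}
\label{eq:atom}
\mu_0(\{1+\beta\})=\frac2{1+T_m(1+2\beta)}\ge e^{-2m\sqrt\beta}.
\end{equation}

\subsection{Exponential power, $t$ and log-normal generators}
\label{sec:analytic}

For $\lambda>0$, we consider
\begin{align}
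h(t)&\propto\exp(-\lambda t^q),\quad q>0, \label{eq:exp}\\
h(t)&\propto(1+\lambda t^2)^{-q},\quad q>p/2, \label{eq:t}\\
h(t)&\propto t^{-p}\exp\{-\lambda(\log t)^2\}. \label{eq:lognormal}
\end{align}
The family \eqref{eq:exp} contains both generators used in the simulations of
\cite{K17}, one of which is the normal generator.

For \eqref{eq:exp}, $|\varphi(s)|$ is proportional to $|\Gamma(p(1+is)/q)|$. For
\eqref{eq:t}, it is proportional to
$|\Gamma(p(1+is)/2)\,\Gamma(q-p(1+is)/2)|$. In both cases Stirling's formula
gives $|\varphi(s)|\ge ce^{-C|s|}$. With $\tau=1/H$, \eqref{eq:V} yields
$V\le e^{Cm}$, which is at most $\sqrt n$ for $m=\lfloor c\log n\rfloor$ and $c$
small. By \eqref{eq:upper}, $R_n(h)=O((\ell_n/\log n)^2)$. For
\eqref{eq:lognormal} we use the upper bound of Theorem \ref{th:universal}.

We turn to the lower bounds. Fix $w>0$ with $e^{2w}\le1+w_0$, let $m$ be large,
and put
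\[
\beta:=\Bigl(\frac{1+\gamma\log m}{2m}\Bigr)^2,\qquad
S(\zeta):=(1+w\zeta/m)^m .
\]
Let $\nu_j$ be the image of $(\delta_0+\delta_1+\mu_j)/3$ under $S$, and take
$s_*=1$, $s_1=S(1)$, $s_0=S(1+\beta)$. The means agree because $S$ is a
polynomial of degree $m$. We have $\eps:=s_0-s_1\asymp\beta$, so $\eps\le1/m$
for large $m$. By \eqref{eq:atom},
$\nu_0(\{s_0\})\ge m^{-\gamma}/(3e)\ge\eps^\gamma/9$. Thus the pair is
$\eps$-admissible and outward.

Suppose that $\zeta\mapsto k(v/S(\zeta))$ extends analytically to the disc
$|\zeta|\le\Lambda$, where $\Lambda\ge4$, and is bounded there by $k^*(v)$. By
Cauchy's estimates, it differs on $[0,2]$ from its Taylor polynomial of degree
$m$ by at most $(2/\Lambda)^mk^*(v)$. The moments of $\mu_0$ and $\mu_1$ agree,
and $k_{\nu_0}\ge k/3$. Hence
\begin{equation}
\label{eq:chi}
\chi^2\le2\,(2/\Lambda)^{2m}\int_0^\infty\frac{k^*(v)^2}{k(v)}\,dv .
\end{equation}

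For \eqref{eq:exp} and \eqref{eq:t}, take $\Lambda=4$. On the disc,
$|S-1|\le e^{4w}-1$. We may therefore fix $w$ so small that $S^{-q/p}$ and
$S^{-2/p}$ are analytic there with real parts at least $3/4$. For
\eqref{eq:exp} we can then take $k^*$ with
$k^{*2}/k\le C\exp(-\lambda v^{q/p}/2)$, and for \eqref{eq:t} we can take
$k^*=Ck$. Thus $\chi^2\le C4^{-m}$. The choice $m=\lceil\log n\rceil$ gives
$n\chi^2\le C$ and $\eps\asymp(\ell_n/\log n)^2$.

For \eqref{eq:lognormal} we have
$k(v)\propto v^{-1}\exp\{-\lambda'(\log v)^2\}$ with $\lambda'=\lambda/p^2$, and
\[
k(v/S)=k(v)\exp\{\log S+2\lambda'\log v\log S-\lambda'(\log S)^2\}.
\]
Take $\Lambda=\sqrt m$. Since $w<1/2$, the function
$\log S(\zeta):=m\log(1+w\zeta/m)$ is analytic on the disc and bounded by
$\sqrt m$. So we can take $k^*(v)=k(v)\exp(Cm+C\sqrt m\,|\log v|)$. As $\log v$
is normal under $k$, the integral in \eqref{eq:chi} is at most $e^{Cm}$, and
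$\chi^2\le(C/m)^m$. The choice $m=\lceil2\log n/\log\log n\rceil$ gives
$n\chi^2\le C$ and $\eps\asymp(\ell_n\log\log n/\log n)^2$.

In all three cases Theorem \ref{th:lower} applies for large $n$, and we
conclude:

\begin{theorem}
\label{th:analytic}
Let $\kappa\le\kappa_0(p,a,b,\gamma)$. For the generators \eqref{eq:exp} and
\eqref{eq:t},
\[
\calR_n(h)\asymp R_n(h)\asymp(\ell_n/\log n)^2 .
\]
For the generator \eqref{eq:lognormal},
\[
\calR_n(h)\asymp R_n(h)\asymp(\ell_n\log\log n/\log n)^2 ,
\]
so the rate in Theorem \ref{th:universal} cannot be improved in general.
\end{theorem}

\subsection{Pearson type II generators}
\label{sec:bounded}

For $\alpha\ge0$, we consider
\begin{equation}
\label{eq:pearson}
h(t)\propto(1-t^2)^\alpha\,1(t<1).
\end{equation}
Then $k(v)\propto(1-v^{2/p})^\alpha1(v<1)$ is nonincreasing. The case $\alpha=0$
is the uniform distribution on $\calZ$.

We start with the upper bound for $Z$. Here $\varphi(s)$ is proportional to
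$\Gamma(p(1+is)/2)/\Gamma(p(1+is)/2+\alpha+1)$, so
$|\varphi(s)|\ge c(1+|s|)^{-\alpha-1}$. Fix a $C^\infty$ probability density
supported on $[-1/2,1/2]$, rescale it to $[-\eps/2,\eps/2]$, and let $\psi$ be
its convolution with $K\eps^{-\gamma}1_{[\eps/2,H+1]}$. Then \eqref{eq:psi}
holds, and $\psi(y)=\int e^{isy}\hat\psi(s)\,ds$ with
\[
|\hat\psi(s)|\le C\eps^{-\gamma}(1+|s|)^{-1}(1+\eps|s|)^{-\alpha-2}.
\]
Put $\Psi_\pm(y):=\int e^{\pm isy}\hat\psi(s)/\varphi(\pm s)\,ds$. Then
$|\Psi_\pm|\le C\eps^{-1-\alpha-\gamma}$, and Plancherel's theorem gives
$\int\Psi_\pm^2\le C\eps^{-1-2\alpha-2\gamma}$. Since $\xi$ has a bounded
density, \eqref{eq:Psi} holds with $V=C\eps^{-1-2\alpha-2\gamma}$. If
$n\eps^{p+2\alpha+2\gamma}$ is a large multiple of $\log n$, then
\eqref{eq:upper} gives $R_n(h)\le C\eps$.

For $\calZ$, we use the union of the segments from the origin to the $x_i$. This
is the star hull of Ba\'illo and Cuevas \cite{BC01}, and it is contained in
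$\calZ$. Cover $Z$ by at most $C\eps^{-p}$ balls $B(z,\eps)$ with $z\in Z$. Each
set $(1-\eps)(B(z,\eps)\cap\calZ)$ has volume at least $c\eps^{p+\gamma}$, and
the density is at least $c\eps^\alpha$ on it. If all these sets contain an
observation, the Hausdorff error is at most $C\eps$. Hence
\[
\calR_n(h)\le C\eps+C\eps^{-p}\exp(-cn\eps^{p+\alpha+\gamma}),
\]
which is $O(\eps)$ when $n\eps^{p+\alpha+\gamma}$ is a large multiple of
$\log n$.

For the lower bounds, fix an integer $m>\alpha$ and put $\beta=1/(4m^2)$, so
that $\mu_0(\{1+\beta\})\ge1/e$ by \eqref{eq:atom}. For small $\eps$, let
\[
\mu_0':=\eps^\gamma\mu_0+(1-\eps^\gamma)\mu_1,\qquad \mu_1':=\mu_1,\qquad
w:=\eps(1+\beta)/\beta\asymp\eps .
\]
We use two configurations:
\begin{align*}
\text{outward:}\quad&S(\zeta)=1+\eps\zeta/\beta,&&s_*=1;\\
\text{inward:}\quad&S(\zeta)=1+w-\eps\zeta/\beta,&&s_*=1+w_0 .
\end{align*}
In each, put $s_1=S(1)$, $s_0=S(1+\beta)$ and
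$\nu_j=(\delta_{s_*}+\delta_{s_1}+\mu_j'\circ S^{-1})/3$. Both pairs are
$\eps$-admissible. The signed measure $\nu_1-\nu_0$ is supported on $[1,1+w]$,
has total variation at most $\eps^\gamma$, and annihilates polynomials of degree
at most $m$.

For $v<1\le s\le2$ we have $1-(v/s)^{2/p}\ge2(1-v)/p$. By the chain rule, the
derivative of order $m+1$ of $s\mapsto k(v/s)$ is then at most
$C(1-v)^{\alpha-m-1}$ in absolute value. Taylor's formula and the monotonicity
of $k$ give
\begin{equation}
\label{eq:difference}
|k_{\nu_1}(v)-k_{\nu_0}(v)|\le
\begin{cases}
C\eps^\gamma w^{m+1}(1-v)^{\alpha-m-1},&v\le1-w,\\
\eps^\gamma k(v/(1+w))\le C\eps^\gamma w^\alpha,&1-w<v<1+w,\\
0,&v\ge1+w .
\end{cases}
\end{equation}

In the outward configuration, we use
$k_{\nu_0}(v)\ge k(v)/3\ge c(1-v)^\alpha$ on the first range and
$k_{\nu_0}(v)\ge\eps^\gamma k(v/(1+w))/9$ on the second. This gives
\[
\chi^2\le C\eps^{2\gamma}w^{1+\alpha}+C\eps^\gamma w^{1+\alpha}
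\le C\eps^{1+\alpha+\gamma}.
\]
In the inward configuration, the atom at $s_*=1+w_0$ masks the difference. For
$v\le1+w$ and small $\eps$, we have $k_{\nu_0}(v)\ge k(v/(1+w_0))/3\ge c$.
Integrating the square of \eqref{eq:difference} gives
\[
\chi^2\le C\eps^{1+2\alpha+2\gamma}.
\]
Theorem \ref{th:lower} therefore applies to $\calZ$ when
$n\eps^{p+\alpha+\gamma}$ is a small multiple of $\log n$, and to $Z$ when
$n\eps^{p+2\alpha+2\gamma}$ is. Together with the upper bounds, this proves:

\begin{theorem}
\label{th:pearson}
Let $\kappa\le\kappa_0(p,a,b,\gamma)$. For the generator \eqref{eq:pearson},
\[
\calR_n(h)\asymp\Bigl(\frac{\log n}n\Bigr)^{1/(p+\alpha+\gamma)},\qquad
R_n(h)\asymp\Bigl(\frac{\log n}n\Bigr)^{1/(p+2\alpha+2\gamma)} .
\]
The two rates coincide only when $\alpha=\gamma=0$.
\end{theorem}

\section{Concluding remarks}
\label{sec:remarks}

We have shown that, over standard shapes with a small standardness constant,
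uniform consistency needs both the lengths of the observations and information
about the generator, and that the best rate depends strongly on the generator.
This is compatible with the theorem of \cite{K17}, which applies to each fixed
member of $\calF$: the frequency of our ripples grows with the sample size.

We took the center to be known. The lower bounds remain valid when it is
unknown, since the model then becomes larger, but we have not extended the upper
bounds to that case. Our estimator also uses $a,b,\kappa$ and $\gamma$, and we
have not studied adaptation to these constants.

\end{document}
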